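# A Fourier matrix-geometric solution for MAP/PH/1 queues with periodically scaled rates, with sharp error bounds in the Erlang case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable single-server queue with Markovian arrivals and phase-type service. All rates of the arrival process are multiplied by one integrable periodic function of time, and all rates of the service process by another. We express the asymptotic periodic distribution as a series of matrix-geometric terms. Its coefficients are the unique square-summable solution of an explicit linear system, so no boundary probabilities have to be supplied. Truncation at frequency $q$ gives a total variation error $O(1/q)$. The error decays geometrically if and only if the cumulative service rate is a real-analytic function of the cumulative arrival rate. For the $E_k/E_m/1$ queue the series is that of Margolius. We improve her error bound from order $q^{-k(j-2)}$ at levels $j\ge3$ to order $q^{-k(j-1)-1}$ at all levels $j\ge1$. This order is attained whenever service continues during an interval on which the arrival rate vanishes. For the Erlang queue we also give a computable bound on the relative error of all tail probabilities.

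**Keywords** Erlang queues · Time-varying rates · Matrix analytic methods · Asymptotic periodic solution · Waiting time

## 1 Introduction

This paper concerns a single-server queue driven by two periodic clocks. The arrival process has $k$ phases and runs at speed $\lambda(t)$. The service process has $m$ phases and runs at speed $\mu(t)$. Both speeds have period one. When the phases of each process are visited in sequence, this is the periodic $E_k/E_m/1$ queue.

Limit theorems for periodic queues are due to Harrison and Lemoine [5] and Asmussen and Thorisson [1], among others. Hasofer [6] and Lemoine [8] studied periodic Poisson input through the Takács equation, where the idle probability is an unknown boundary term. Breuer [2] treated the periodic BMAP/PH/$c$ queue. For periodic quasi-birth-death processes (QBDs), Margolius obtained integral equations [9], analogues of the matrices $R$ and $G$ that are found numerically [10], and asymptotics in the level [11, 12].

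The closest work is Margolius [13], which expands the periodic distribution of the $E_k/E_m/1$ queue over the roots of a family of polynomials. It is worked out for relatively prime $k$ and $m$. The coefficients are integrals of the unknown probabilities of levels zero and one, which must first be estimated by Tikhonov regularization. The truncation error is bounded at levels $j\ge3$, and a Riemann–Lebesgue argument is offered for the fast convergence observed at level one. Our comparisons refer to the arXiv version of that paper.

Assuming stability and integrable rates, we strengthen this result in four ways.

1. The expansion holds for MAP/PH/1 queues, and its coefficients solve an explicit, invertible Fredholm system of the second kind (Theorem 3). Finite sections of the system converge (Theorem 7).
2. For the Erlang queue with any $k$ and $m$, the error at level $j\ge1$ and arrival phase $a$ is $O(q^{-k(j-1)-a-1})$, with an explicit constant. No larger exponent holds for all rates (Theorem 5). This gains $k+1$ powers of $q$ over [13] and covers levels one and two.
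3. We characterize the rates for which convergence is faster than every power, and those for which it is geometric (Theorem 6).
4. For the Erlang queue, a computable residual bounds the relative error of every tail probability (Theorem 8).

The new step is a change of variables that removes the time dependence from every equation except the one at level zero. The other tools are classical. We use the matrix-geometric method [7, 14] and the argument behind Bari's theorem on systems quadratically close to a basis [4]. The residual bound is in the spirit of the method of particular solutions [3].

Section 2 reviews the results we build on, and Section 3 sets up the queue. The series is derived in Section 4 and its error is analyzed in Section 5. Section 6 treats the waiting time.

## 2 Review of results for QBDs and the periodic Erlang queue

Throughout, $\lambda,\mu\ge0$ have period one and finite positive integrals $\bar\lambda,\bar\mu$ over a period. Put

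$$
\Lambda(t)=\int_0^t\lambda,\quad M(t)=\int_0^t\mu,\quad \tau=\frac{\Lambda}{\bar\lambda},\quad \delta=M-\bar\mu\tau,\quad e_n(t)=e^{2\pi in\tau(t)} .
$$

The functions $\delta$ and $e_n$ are periodic, and

$$
\lambda=\bar\lambda\dot\tau,\qquad \mu=\bar\mu\dot\tau+\dot\delta,\qquad \Delta:=\max\delta-\min\delta\le\bar\mu .
$$

The map $\tau$ carries the measure $d\tau$ on $[0,1]$ to Lebesgue measure, and it is one-to-one outside a $d\tau$-null set. Hence the $e_n$, $n\in\mathbb Z$, form an orthonormal basis of $L^2([0,1],d\tau)$.

We use Neuts' drift criterion [14, Theorem 3.1.1]. Consider an irreducible QBD with finitely many phases and constant blocks $A_{-1},A_0,A_1$ away from the boundary. If the sum of the blocks is irreducible with stationary vector $\pi$, the QBD is positive recurrent exactly when $\pi A_1\mathbf 1<\pi A_{-1}\mathbf 1$.

Now consider the $E_k/E_m/1$ queue with $\bar\lambda/k<\bar\mu/m$. Let $p_{j,a,s}(t)$ be the asymptotic periodic probability of level $j\ge1$, arrival phase $a\in\{0,\dots,k-1\}$ and service phase $s\in\{0,\dots,m-1\}$. Let $x_a(t)$ be the probability of an empty system in arrival phase $a$. With $z_n=\bar\lambda+\bar\mu+2\pi in$, consider the solutions of

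$$
\bar\lambda\alpha+\bar\mu\beta=z_n,\qquad \alpha^k\beta^m=1,\qquad|\beta|<1. \tag{1}
$$

In the notation of [13], $\alpha=\chi^{1/k}$ and $\beta=\chi^{-1/m}$. Equations (21) and (22) of that paper read

$$
p_{j,a,s}(t)=\sum_{n\in\mathbb Z}\ \sum_{(\alpha,\beta)\text{ solving }(1)}f_{\alpha,\beta}(t)\,\alpha^{-a}\beta^{mj-s}, \tag{2}
$$

where, with $\varphi=e^{\Lambda(\alpha-1)+M(\beta-1)}=e_ne^{\delta(\beta-1)}$,

$$
f_{\alpha,\beta}(t)=\frac{\varphi(t)}{m\bar\lambda\alpha-k\bar\mu\beta}\int_0^1\frac1{\varphi}\Big(\lambda\beta^{-m}x_{k-1}-\mu\sum_{a=0}^{k-1}\alpha^ap_{1,a,m-1}\Big)du. \tag{3}
$$

We do not assume (2). It is proved in Section 4.1.

## 3 Markovian arrivals and phase-type service, the MAP/PH/1 queue

Vectors are rows, except for the column of ones $\mathbf 1$. The symbol $\|\cdot\|$ denotes the $\ell^1$ norm and the induced operator norm. Constants $C$ and $O(\cdot)$ terms may depend on the model, but not on $n$, $q$ or $t$.

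Arrivals follow a Markovian arrival process with $k\times k$ matrices $D_0$ and $D_1\ne0$. The generator $D=D_0+D_1$ is irreducible, with stationary vector $\theta$. Service is of phase type, with initial probability vector $\sigma$ and nonsingular $m\times m$ subgenerator $C_0$. We put $C_1=-C_0\mathbf 1\sigma$ and take $C_0+C_1$ to be irreducible. At time $t$ the rates in $D_0,D_1$ are multiplied by $\lambda(t)$, and those in $C_0,C_1$ by $\mu(t)$. We assume the stability condition

$$
\bar\lambda\,(\theta D_1\mathbf 1)\,\big(\sigma(-C_0)^{-1}\mathbf 1\big)<\bar\mu. \tag{4}
$$

In the Erlang case all phase rates equal one, $\sigma=(1,0,\dots,0)$, $\theta$ is uniform, and (4) says $\bar\lambda/k<\bar\mu/m$.

When acting on $\mathbb C^{km}$, $D_i$ stands for $D_i\otimes I$ and $C_i$ for $I\otimes C_i$. Put $E=I\otimes\mathbf 1\sigma$. The $D_i$ commute with $C_0$, $C_1$ and $E$, and

$$
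E^2=E,\qquad C_1E=C_1,\qquad C_0E=-C_1 .
$$

Let $p_j\in\mathbb C^{km}$ be the vector of level $j\ge1$. We store the vector $x$ of idle probabilities as $p_0=x\otimes\sigma$, so that $p_0=p_0E$. On summable sequences $u=(u_j)_{j\ge0}$ define the bounded operators

$$
(u\mathcal A)_j=u_jD_0+u_{j-1}D_1,\qquad (u\mathcal C)_j=u_jC_0+u_{j+1}C_1,\qquad \mathcal Bu=u_0+\sum_{j\ge1}u_jE,
$$

where $u_{-1}=0$. The forward equation is

$$
\dot p=p(\lambda\mathcal A+\mu\mathcal C)-\mu\,(p_0C_0,0,0,\dots). \tag{5}
$$

Write $u\equiv v$ if $u_j=v_j$ for all $j\ge1$. Direct expansion gives

$$
u\mathcal A\mathcal C\equiv u\mathcal C\mathcal A,\qquad u\equiv v\ \Rightarrow\ u\mathcal C\equiv v\mathcal C,\qquad \mathcal B(u\mathcal C)=u_0C_0. \tag{6}
$$

**Lemma 1.** *Let $u$ be a complex, summable solution of (5) with period one and $u_0=u_0E$. If its total mass is zero, then $u=0$. If its total mass is one, then $u(t)$ is strictly positive on the states of the queue and is the unique periodic distribution. In that case the law at time $t+L$ tends to $u(t)$ as the integer $L\to\infty$, from any initial state.*

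*Proof.* The transition matrix $P$ over two periods has strictly positive entries. Indeed, in the first period arrival transitions alone can lead to the target arrival phase at a level above the target level. In the second period service transitions alone can then lead to the target state.

If $vP=v$ with $v$ summable, then $|v|\le|v|P$ and the two sides have the same sum. So equality holds, and $v$ is a scalar multiple of a strictly positive probability vector. This proves the first two claims. The last is the convergence theorem for an irreducible aperiodic chain with a stationary distribution. ∎

Let $\mathcal Q=\bar\lambda\mathcal A+\bar\mu\mathcal C$. For $n\in\mathbb Z$ consider the constant-coefficient equation

$$
u\mathcal Q\equiv2\pi in\,u. \tag{7}
$$

**Lemma 2.** *Assume (4). There is a matrix $R_n$ such that the summable solutions of (7) are exactly the sequences $v^{[n]}=(vR_n^j)_{j\ge0}$, $v\in\mathbb C^{km}$. It is the only solution with spectral radius below one of*

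$$
\bar\lambda D_1=R_nZ_n,\qquad Z_n=2\pi inI-\bar\lambda D_0-\bar\mu F_n,\qquad F_n=C_0+R_nC_1. \tag{8}
$$

*Entrywise $|R_n|\le R_0$, and $\sum_{j\ge1}\|R_n^j\|\le C/(1+|n|)$. Moreover,*

$$
v^{[n]}\mathcal C=(vF_n)^{[n]},\qquad R_nF_n=F_nR_n,\qquad H_n:=I+\sum_{j\ge1}R_n^jE=F_n^{-1}C_0. \tag{9}
$$

*Proof.* The queue with constant speeds $\bar\lambda,\bar\mu$ is positive recurrent, by (4) and the drift criterion. Let $\mathcal Q_+$ be its generator killed when it empties, and let $u_+=(u_j)_{j\ge1}$. Equation (7) says $u_+(2\pi in-\mathcal Q_+)=(\bar\lambda u_0D_1,0,\dots)$. Busy periods have finite mean, so a summable solution is

$$
u_+=\int_0^\infty e^{-2\pi iny}\,(\bar\lambda u_0D_1,0,\dots)\,e^{y\mathcal Q_+}\,dy. \tag{10}
$$

It is unique for given $u_0$, because $we^{y\mathcal Q_+}\to0$ for every summable $w$.

Define $R_n$ by $u_1=u_0R_n$. The shifted sequence $(u_{j+1})_{j\ge0}$ also solves (7), so $u_j=u_0R_n^j$. Summability gives spectral radius below one, and level one of (7) gives (8). Any other such solution of (8) would generate summable solutions of (7), and so equals $R_n$.

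Formula (10) gives $|R_n|\le R_0$. By (8), $2\pi inR_n$ is bounded. The stated estimate follows from $\sum_{j\ge1}\|R_n^j\|\le\|R_n\|\sum_{j\ge0}\|R_0^j\|$.

By (6), $v^{[n]}\mathcal C$ is again a summable solution of (7). Its level zero is $vF_n$, which proves the first identity in (9). Comparing level one gives the second. Applying $\mathcal B$ and using (6) gives $F_nH_n=C_0$. ∎

## 4 Analysis of the series

For $n,l\in\mathbb Z$ define

$$
K_{nl}=\int_0^1e_{n-l}\big(e^{\delta F_n}H_ne^{-\delta C_0}-I\big)\,d\tau,\qquad g_l=\int_0^1e_{-l}\,(\theta\otimes\sigma)e^{-\delta C_0}\,d\tau .
$$

These involve only the data of the model and the constant-rate matrices $R_n$.

**Theorem 3.** *Consider the MAP/PH/1 queue of Section 3 under (4). The operator $K=(K_{nl})$ is Hilbert–Schmidt, and $I+K$ is invertible on square-summable sequences. Let $(c_n)$ be the square-summable solution of*

$$
c_l+\sum_{n\in\mathbb Z}c_nK_{nl}=g_l,\qquad l\in\mathbb Z. \tag{11}
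$$

*The queue has a unique asymptotic periodic distribution, given by*

$$
p_j(t)=\sum_{n\in\mathbb Z}e^{2\pi in\tau(t)}\,c_n\,e^{\delta(t)F_n}R_n^j\quad(j\ge1),\qquad p_0(t)=\theta\otimes\sigma-\sum_{j\ge1}p_j(t)E. \tag{12}
$$

*The series converges absolutely in $\ell^1$ over the levels $j\ge1$, uniformly in $t$, and $\|c_n\|=O(1/|n|)$.*

*Proof.* **Step 1: each term solves the equations above level zero.** Let $c$ be any square-summable sequence, and put

$$
\psi_n=e_n\,c_n^{[n]}e^{\delta\mathcal C}=e_n\,(c_ne^{\delta F_n})^{[n]} .
$$

The two expressions agree by (9). For each $t$, $\psi_n(t)$ solves (7). Therefore

$$
\dot\psi_n=2\pi in\dot\tau\,\psi_n+\dot\delta\,\psi_n\mathcal C\equiv\psi_n(\dot\tau\mathcal Q+\dot\delta\,\mathcal C)=\psi_n(\lambda\mathcal A+\mu\mathcal C). \tag{13}
$$

By Lemma 2, the part of $\psi_n$ on levels $j\ge1$ has norm at most $C\|c_n\|/(1+|n|)$. This is summable by the Cauchy–Schwarz inequality. Level zero of $\psi_n$ is $e_nc_ne^{\delta C_0}+O(\|c_n\|/(1+|n|))$.

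Hence $\Psi=\sum_n\psi_n$ converges uniformly on levels $j\ge1$, and in $L^2(d\tau)$ on level zero. Level zero enters (13) only through the term $\lambda\psi_{n,0}D_1$, and $\lambda\,dt=\bar\lambda\,d\tau$. We may thus sum the integrated form of (13), and $\Psi$ satisfies (13) as well.

**Step 2: the meaning of (11).** We have $e^{\delta F_n}H_ne^{-\delta C_0}-I=O(1/(1+|n|))$ uniformly in $t$. Parseval's identity gives

$$
\sum_l\|K_{nl}\|^2\le C(1+|n|)^{-2}, \tag{14}
$$

so $K$ is Hilbert–Schmidt. Since $\mathcal B\psi_n=e_nc_ne^{\delta F_n}H_n$, the left side of (11) is the $l$th Fourier coefficient of $(\mathcal B\Psi)e^{-\delta C_0}$. For $\varepsilon\in\{0,1\}$ it follows that

$$
c(I+K)=\varepsilon g\quad\Longleftrightarrow\quad\mathcal B\Psi=\varepsilon\,\theta\otimes\sigma\quad d\tau\text{-a.e.} \tag{15}
$$

**Step 3: (15) implies the equation at level zero.** Suppose (15) holds. Put $u_j=\Psi_j$ for $j\ge1$, and

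$$
S=\sum_{j\ge1}u_jE,\qquad u_0=\varepsilon\,\theta\otimes\sigma-S .
$$

Then $u_0=u_0E$, and $u$ is periodic with total mass $\varepsilon$. Also $u_0=\Psi_0$ holds $d\tau$-a.e., so $u$ satisfies (5) on levels $j\ge1$. Multiplying those equations by $E$ and summing gives

$$
\dot S=\lambda(u_0D_1+SD)-\mu u_1C_1 .
$$

Since $\theta D=0$, we have $SD=-u_0D$. Hence $\dot u_0=\lambda u_0D_0+\mu u_1C_1$, which is level zero of (5).

**Step 4: invertibility.** We have $\psi_ne^{-\delta\mathcal C}=e_nc_n^{[n]}$, and $\sum_n\psi_n$ converges to $u$ in $L^2(d\tau;\ell^1)$. Therefore

$$
c_n^{[n]}=\int_0^1e_{-n}\,u\,e^{-\delta\mathcal C}\,d\tau. \tag{16}
$$

If $\varepsilon=0$, Lemma 1 gives $u=0$, and (16) gives $c=0$. So $I+K$ is injective, and it is invertible by the Fredholm alternative. Taking $\varepsilon=1$ and applying Lemma 1 proves (12).

**Step 5: decay of the coefficients.** Put $U=pe^{-\delta\mathcal C}$. By (5),

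$$
\dot U=\big[\dot\tau\,p\mathcal Q-\mu\,(p_0C_0,0,\dots)\big]e^{-\delta\mathcal C}. \tag{17}
$$

This is integrable over a period. Integrating (16) by parts gives

$$
c_n^{[n]}=\frac1{2\pi in}\int_0^1e_{-n}\dot U\,dt,\qquad n\ne0. \tag{18}
$$

Hence $\|c_n\|=O(1/|n|)$. ∎

If $\mu$ is proportional to $\lambda$, then $\delta=0$ and only the term $n=0$ remains. In that case (12) is Neuts' matrix-geometric solution.

### 4.1 The roots in the Erlang case

For the Erlang queue, (7) reads

$$
z_nu_{j,a,s}=\bar\lambda u_{j,a-1,s}+\bar\mu u_{j,a,s-1},\qquad j\ge1, \tag{19}
$$

with the conventions $u_{j,-1,s}=u_{j-1,k-1,s}$ and $u_{j,a,-1}=u_{j+1,a,m-1}$.

**Proposition 4.** *Let $k,m\ge1$ be arbitrary and $\bar\lambda/k<\bar\mu/m$. For each $n$, (1) has exactly $m$ solutions, and each has $m\bar\lambda\alpha\ne k\bar\mu\beta$. The $n$th term of (2) equals the $n$th term of (12).*

*Proof.* Eliminating $\alpha$ gives $\beta^m(z_n-\bar\mu\beta)^k=\bar\lambda^k$. Stability gives $\varrho:=mz_0/((k+m)\bar\mu)<1$. The function $y^m(z_0-\bar\mu y)^k$ decreases strictly on $[\varrho,1]$ to the value $\bar\lambda^k$. Rouché's theorem on the circles $|\beta|=y$, $\varrho\le y<1$, gives exactly $m$ roots in the open unit disc, all of modulus below $\varrho$. A root is multiple exactly when $m\bar\lambda\alpha=k\bar\mu\beta$, and this forces $|\beta|\ge\varrho$. So the $m$ roots are simple.

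For each root, $u_{j,a,s}=\alpha^{-a}\beta^{mj-s}$ solves (19). Thus $v=(\alpha^{-a}\beta^{-s})_{a,s}$ satisfies $vR_n=\beta^mv$ and $vF_n=(\beta-1)v$. These $m$ vectors are independent, by the Vandermonde determinant. By (10), $R_n$ has rank at most $m$, so they span its row space.

We may therefore write $c_n=\sum\gamma_{\alpha,\beta}v+w$ with $wR_n=0$. By (8) and (9), $we^{\delta F_n}$ is annihilated by both $R_n$ and $D_1$. So on levels $j\ge1$, and on the components $(0,k-1,s)$,

$$
(\psi_n)_{j,a,s}=\sum_{(\alpha,\beta)}\gamma_{\alpha,\beta}\,\varphi\,\alpha^{-a}\beta^{mj-s}.
$$

To identify $\gamma_{\alpha,\beta}$, fix a root and define

$$
J(u)=\int_0^1\frac1\varphi\Big(\lambda\sum_s\beta^{s-m}u_{0,k-1,s}-\mu\sum_a\alpha^au_{1,a,m-1}\Big)dt .
$$

Then $J(p)$ is the integral in (3). By Step 1 it can be evaluated term by term. On the term $\hat\varphi\,\hat\alpha^{-a}\hat\beta^{mj-s}$ of a root $(\hat\alpha,\hat\beta)$, at any frequency, $J$ equals $\int_0^1(\hat\varphi/\varphi)(\lambda A+\mu B)\,dt$, where

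$$
A=\hat\alpha\sum_{h=1}^m(\hat\beta/\beta)^h,\qquad B=-\hat\beta\sum_{a=0}^{k-1}(\alpha/\hat\alpha)^a .
$$

For the same root this is $m\bar\lambda\alpha-k\bar\mu\beta$. For a different root, the identity $(\hat\beta/\beta)^m=(\alpha/\hat\alpha)^k$ gives $(\hat\beta-\beta)A=(\hat\alpha-\alpha)B$. So $(A,B)$ is a multiple of $(\hat\alpha-\alpha,\hat\beta-\beta)$. The integrand is then a multiple of the derivative of the periodic function $\hat\varphi/\varphi$, and the integral vanishes. Hence $\gamma_{\alpha,\beta}\varphi=f_{\alpha,\beta}$. ∎

## 5 Error bounds

Let $p^{(q)}=\sum_{|n|\le q}\psi_n$, and put

$$
\mathcal E_q=\sup_t\sum_{j\ge1}\|p_j(t)-p_j^{(q)}(t)\|,\qquad b_q=\sum_{|n|>q}\frac{\|c_n\|}{|n|}.
$$

Lemma 2 and Theorem 3 give

$$
\mathcal E_q\le Cb_q=O(1/q). \tag{20}
$$

If level zero is recovered from the second formula in (12), its error is also at most $\mathcal E_q$. So (20) bounds the error in total variation.

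In the Erlang case, Proposition 4 shows that $p_j^{(q)}$ is exactly the truncation studied in [13]. The bound given there has order $q^{-k(j-2)}$ and applies for $j\ge3$.

**Theorem 5.** *Consider the $E_k/E_m/1$ queue with $\bar\lambda/k<\bar\mu/m$. Let $j\ge1$, $0\le a<k$ and $r=k(j-1)+a+1$. For all $t$ and all integers $q>\bar\mu/2\pi$,*

$$
\sum_{j'\ge j}\sum_s\big|p_{j',a,s}(t)-p^{(q)}_{j',a,s}(t)\big|\le\frac{2(\bar\lambda+2\bar\mu)e^{2\Delta}}{\pi r}\Big(\frac{\bar\lambda}{2\pi q-\bar\mu}\Big)^{r}. \tag{21}
$$

*If $\lambda$ vanishes on an interval over which $\mu$ has positive integral, then*

$$
\liminf_{q\to\infty}\ q^r\sup_t\big|p_{j,a,0}(t)-p^{(q)}_{j,a,0}(t)\big|>0. \tag{22}
$$

*Proof.* **Upper bound.** Here $\|\mathcal A\|$, $\|\mathcal C\|$ and $\|C_0\|$ are at most $2$. Insert (17) in (18), multiply by $e^{\delta(t)\mathcal C}$, and use $\|e^{(\delta(t)-\delta(u))\mathcal C}\|\le e^{2\Delta}$. This gives

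$$
\|\psi_n(t)\|\le\frac{(\bar\lambda+2\bar\mu)e^{2\Delta}}{\pi|n|}.
$$

For a summable solution $u$ of (19), let $N_{j,a}=\sum_{j'\ge j}\sum_s|u_{j',a,s}|$ and $N_{j,-1}=N_{j-1,k-1}$. Summing absolute values in (19) gives $|z_n|N_{j,a}\le\bar\lambda N_{j,a-1}+\bar\mu N_{j,a}$ for $j\ge1$. After $r$ applications we reach $N_{0,k-1}\le\|u\|$. So for $2\pi|n|>\bar\mu$,

$$
N_{j,a}\le\Big(\frac{\bar\lambda}{2\pi|n|-\bar\mu}\Big)^r\|u\|. \tag{23}
$$

Apply this to $u=\psi_n(t)$ and sum over $|n|>q$. The bound (21) follows from

$$
\sum_{n>q}\frac1{n(2\pi n-\bar\mu)^r}\le\int_q^\infty\frac{2\pi\,dy}{(2\pi y-\bar\mu)^{r+1}}=\frac1{r(2\pi q-\bar\mu)^r}.
$$

**Lower bound.** Let $a_n=(c_n^{[n]})_{j,a,0}$. We have $(p-p^{(q)})e^{-\delta\mathcal C}\equiv\sum_{|n|>q}e_nc_n^{[n]}$. Take the component $(j,a,0)$, and bound the contribution of levels above $j$ by (21). This gives

$$
e^{\delta}\big(p_{j,a,0}-p^{(q)}_{j,a,0}\big)=\sum_{|n|>q}a_ne_n+O(q^{-r-k}). \tag{24}
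$$

Next apply (19) $r$ times to $c_n^{[n]}$, with $s=0$. Each service term comes from the next level, and is controlled by (23) and $\|c_n^{[n]}\|=O(1/|n|)$. We obtain

$$
a_n=(\bar\lambda/z_n)^r(c_n)_{k-1,0}+O(|n|^{-r-k-2}).
$$

Let $\nu$ be the image of the finite signed measure $\dot U_{0,k-1,0}\,dt$, on one period, under $\tau$ modulo one. By (18),

$$
a_n=\bar\lambda^r(2\pi in)^{-r-1}\int e^{-2\pi iny}\,\nu(dy)+O(|n|^{-r-2}).
$$

Let $\tau_0$ be the value of $\tau$ on the interval in the hypothesis. Where $\dot\tau=0$, (17) gives $\dot U_{0,k-1,0}=\mu x_{k-1}e^{\delta}$. Since $x_{k-1}>0$, we have $\nu(\{\tau_0\})>0$.

The Fejér kernel shifted to frequency $2q$ has $L^1$ norm one, and its frequencies lie in $(q,3q)$. Therefore

$$
\sup_t\Big|\sum_{|n|>q}a_ne_n(t)\Big|\ge\Big|\sum_n\big(1-|n/q-2|\big)_+\,a_ne^{2\pi in\tau_0}\Big| .
$$

Put $\omega(y)=(1-|y-2|)_+\,y^{-r-1}$ for $y>0$. Multiplied by $q^r$, the right side equals

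$$
\frac{\bar\lambda^r}{(2\pi)^{r+1}}\Big|\int\Big[\frac1q\sum_{n>0}\omega(n/q)e^{2\pi in(\tau_0-y)}\Big]\nu(dy)\Big|+O(1/q).
$$

The bracket is uniformly bounded. It tends to $\int\omega>0$ at $y=\tau_0$, and to zero at every other point of the circle by summation by parts. Dominated convergence and (24) give (22). ∎

The hypothesis of (22) can be met by $C^\infty$ rates, so smoothness in $t$ alone does not improve the exponent. What matters is smoothness as measured by the arrival clock.

### 5.1 Smooth and analytic rates

**Theorem 6.** *Consider the MAP/PH/1 queue under (4).*

*(a) $\mathcal E_q=O(q^{-N})$ for every $N$ if and only if $\delta=d\circ\tau$ for some $d\in C^\infty(\mathbb R)$.*

*(b) $\mathcal E_q=O(\varrho^q)$ for some $\varrho<1$ if and only if $\delta=d\circ\tau$ for some real-analytic $d$.*

*In case (a), $\|c_n\|$ also decays faster than every power. If $d$ is holomorphic in $|\operatorname{Im}\zeta|<y_0$, then $\|c_n\|=O(e^{-2\pi y|n|})$ and $\mathcal E_q=O(e^{-2\pi yq})$ for every $y<y_0$.*

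Since $M=\bar\mu\tau+\delta$, the conditions say that $M$ is a smooth, respectively analytic, function of $\Lambda$. They hold when $\lambda>0$ everywhere and both rates are smooth, respectively analytic.

*Proof.* **Sufficiency.** The function $d$ has period one, and $\mu=\dot\tau\,(\bar\mu+d'(\tau))$. Let $\mathcal C^\circ$ be the operator that multiplies $\mu$ in (5). By uniqueness for linear equations, $p=P\circ\tau$, where

$$
P'=P\big(\bar\lambda\mathcal A+(\bar\mu+d')\mathcal C^\circ\big),\qquad P(0)=p(0).
$$

The operators are bounded. So $P$ is smooth if $d$ is, and it is holomorphic in any horizontal strip about $\mathbb R$ in which $d$ is. It has period one. By (16), $c_n$ is the $n$th Fourier coefficient of level zero of $Pe^{-d\mathcal C}$. The usual decay estimates for Fourier coefficients, together with (20), give the claims.

**Necessity.** For $n\ne0$,

$$
c_nR_n=\int_0^1e_{-n}\big((p-p^{(|n|-1)})e^{-\delta\mathcal C}\big)_1\,d\tau ,
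$$

so $\|c_nR_n\|\le C\mathcal E_{|n|-1}$. By (8) and (9),

$$
G(\zeta,\xi):=\sum_ne^{2\pi in\zeta}c_ne^{\xi F_n}H_nD_1=\sum_ne^{2\pi in\zeta}c_nR_ne^{\xi F_n}\big(Z_n/\bar\lambda+(I-R_n)^{-1}ED_1\big).
$$

The last factor is $O(1+|n|)$, and the $F_n$ are bounded. Thus $G$ is smooth on $\mathbb R^2$ in case (a), and real-analytic in case (b).

Let $\Sigma\subset\mathbb R$ be the support of $d\tau$. By (15), the identity $F_nH_n=C_0$, and continuity, for $t\in\Sigma$ we have

$$
G(\tau,\delta)=(\theta\otimes\sigma)D_1,\qquad\partial_\xi G(\tau,\delta)=p_0C_0D_1=xD_1\otimes\sigma C_0\ne0. \tag{25}
$$

The last vector is nonzero because $x>0$, $D_1\ne0$ and $C_0$ is nonsingular.

We claim that $\delta$ is constant on each component $(t_1,t_2)$ of the complement of $\Sigma$. The coefficients $c_nD_1=c_nR_nZ_n/\bar\lambda$ are summable, so $U_0D_1=\sum_ne_nc_nD_1$ everywhere on $\Sigma$. As $\tau(t_1)=\tau(t_2)$, it follows that $\int_{t_1}^{t_2}\dot U_0D_1\,dt=0$. Multiply on the right by $e^{hC_0}\mathbf 1$, where $h>\max\delta$, and use (17):

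$$
\int_{t_1}^{t_2}\mu\,(xD_1\mathbf 1)\,\big(\sigma e^{(h-\delta)C_0}(-C_0\mathbf 1)\big)\,dt=0 .
$$

The last factor is a phase-type density at a positive argument, so it is positive. Hence $\mu=0$ a.e. on $(t_1,t_2)$, which proves the claim.

Consequently $\delta=d\circ\tau$ for a continuous function $d$. Since $\tau(\Sigma)=\mathbb R$, (25) holds along the whole graph of $d$. Near any point of the graph, apply the implicit function theorem to the real part of a component of $G$ with nonzero $\xi$-derivative. It shows that $d$ is smooth in case (a) and analytic in case (b). ∎

To illustrate, take the $E_7/E_4/1$ example of [13], where $\lambda=3-2\sin2\pi t$ and $\mu=5+4\sin2\pi t$. With $\phi=2\pi t-\pi/2$ we find

$$
2\pi\tau+\tfrac23-\tfrac\pi2=\phi-\tfrac23\sin\phi,\qquad\delta=\tfrac{11}{3\pi}(1+\sin\phi).
$$

The first relation is Kepler's equation with eccentricity $2/3$. By Bessel's solution [15, §17.2], $\sin\phi=3\sum_{n\ge1}n^{-1}J_n(2n/3)\sin nw$, where $w=\phi-\frac23\sin\phi$. Kapteyn's inequality [15, §8.7] gives

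$$
|J_n(2n/3)|\le\varrho_0^{\,n},\qquad\varrho_0=\frac{2e^{\sqrt5/3}}{3+\sqrt5}<0.805 .
$$

So $d$ is holomorphic in the strip determined by $e^{-2\pi y_0}=\varrho_0$, and $\mathcal E_q=O(0.805^q)$. This covers level one, where fast convergence was observed in [13].

### 5.2 Computing the coefficients

The preceding bounds use the exact $c_n$. We now replace (11) by the finite system

$$
\tilde c_l+\sum_{|n|\le q}\tilde c_nK_{nl}=g_l,\qquad|l|\le q. \tag{26}
$$

For any finitely supported sequence $\tilde c$, write $\tilde p_j=\sum_ne_n\tilde c_ne^{\delta F_n}R_n^j$ for $j\ge0$.

**Theorem 7.** *For the MAP/PH/1 queue under (4) and all large $q$, system (26) has a unique solution, and*

$$
\Big(\sum_{|n|\le q}\|\tilde c_n-c_n\|^2\Big)^{1/2}+\sup_t\sum_{j\ge1}\|\tilde p_j(t)-p_j(t)\|\le Cb_q .
$$

*The right side is always $O(1/q)$. It decays faster than every power in case (a) of Theorem 6, and geometrically in case (b).*

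*Proof.* Let $\Pi$ be the projection onto the frequencies $|n|\le q$. Since $K$ is compact, $\Pi K\Pi\to K$ in norm. By Theorem 3, $I+\Pi K\Pi$ has a uniformly bounded inverse for large $q$. Subtracting (11) from (26) gives

$$
(\tilde c-c\Pi)(I+\Pi K\Pi)=c(I-\Pi)K\Pi .
$$

By (14), the right side has $\ell^2$ norm at most $Cb_q$. This bounds the first term. The second is at most $C\sum_{|n|\le q}\|\tilde c_n-c_n\|/(1+|n|)+\mathcal E_q$, and the Cauchy–Schwarz inequality and (20) finish the proof. ∎

In particular, Cramer's rule expresses each entry of $c_n$ as a limit of ratios of explicit determinants.

For the Erlang queue a computed solution can be checked without any unknown constant. The number of service phases remaining in state $(j,a,s)$ is $mj-s$. Define

$$
T_{w,a}=\sum_{mj-s\ge w}p_{j,a,s},
$$

and define $\tilde T_{w,a}$ from $\tilde p$ in the same way.

**Theorem 8.** *Consider the $E_k/E_m/1$ queue with $\bar\lambda/k<\bar\mu/m$. Let $\tilde c$ be any finitely supported sequence, and put*

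$$
\eta=k\operatorname*{ess\,sup}_{d\tau}\Big\|\sum_ne_n\tilde c_ne^{\delta F_n}H_n-\theta\otimes\sigma\Big\| .
$$

*Then $|\tilde T_{w,a}(t)-T_{w,a}(t)|\le\eta\,T_{w,a}(t)$ for all $w\ge1$, all $a$ and all $t$.*

*Proof.* Index the states by $(w,a)$ with $w=mj-s\ge1-m$. By (5) and (13), both $p$ and $\tilde p$ satisfy

$$
\dot Y_{w,a}=\lambda(Y_{w,a-1}-Y_{w,a})+\mu(Y_{w+1,a}-Y_{w,a}),\qquad w\ge1, \tag{27}
$$

where $Y_{w,-1}=Y_{w-m,k-1}$. Summing over $w$ shows that $T$ and $\tilde T$ satisfy (27) too. They are summable in $w$, uniformly in $t$, because $|R_n|\le R_0$ and the powers of $R_0$ decay geometrically.

The boundary values in (27) are those at $(w,k-1)$ with $1-m\le w\le0$. There

$$
T_{w,k-1}=\frac1k,\qquad\tilde T_{w,k-1}=\sum_{s\le-w}(\mathcal B\tilde p)_{k-1,s},
$$

so the two differ by at most $\eta/k$, $d\tau$-a.e. For any complex $\zeta$ with $|\zeta|=1$, the function $Y=\eta T-\operatorname{Re}\zeta(\tilde T-T)$ is therefore a periodic summable solution of (27) with nonnegative boundary values.

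Equation (27) is the forward equation of the queue killed when it empties, with an inflow equal to $\lambda$ times the boundary values. Let $P_+$ be the transition function of the killed queue. On $w\ge1$, variation of constants gives, for positive integers $L$,

$$
Y(t)=Y(t+L)\ge Y(t)P_+(t,t+L).
$$

The queue is recurrent, so the right side tends to zero as $L\to\infty$. Thus $Y\ge0$ for every $\zeta$, which is the claim. ∎

Suppose that $\tilde c$ solves (26) and that $\sum_n\|c_n\|<\infty$. Then (15) and Theorem 7 give

$$
\eta\le C\Big(\sum_{|n|>q}\|c_n\|+\sqrt q\,b_q\Big).
$$

So in case (b) of Theorem 6, the relative error of the tail probabilities tends to zero geometrically, uniformly in the level.

## 6 Waiting time distribution

Let $V(t)$ be the time needed to serve the customers present at time $t$, under first-come first-served service in the periodic steady state.

**Corollary 9.** *For the MAP/PH/1 queue under (4) and all $y\ge0$,*

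$$
P\{V(t)>y\}=\sum_{n\in\mathbb Z}e_n(t)\,c_n\,e^{(M(t+y)-\bar\mu\tau(t))F_n}R_n(I-R_n)^{-1}\mathbf 1 .
$$

*Truncation at $|n|\le q$ gives an error of at most $\mathcal E_q$, uniformly in $t$ and $y$. For the Erlang queue, replacing $c$ by a finitely supported $\tilde c$ gives a relative error of at most the number $\eta$ of Theorem 8.*

*Proof.* Put $h=M(t+y)-M(t)$. On levels $j\ge1$, $\mathcal C$ is the generator of the service process with arrivals switched off, killed when the system empties. Hence

$$
P\{V(t)>y\}=\sum_{j\ge1}\big(p(t)e^{h\mathcal C}\big)_j\mathbf 1 .
$$

The formula follows from (9) and (12). The error bound holds because $e^{h\mathcal C}$ is a contraction on these levels. In the Erlang case the last expression equals $\sum_{w\ge0}e^{-h}(h^w/w!)\sum_aT_{w+1,a}(t)$, and likewise for $\tilde p$. Theorem 8 then applies term by term. ∎

## 7 Conclusion

For a stable MAP/PH/1 queue with periodically scaled rates, the periodic steady state is determined by the constant-rate matrices $R_n$ and one invertible linear system. In the Erlang case this supplies the coefficients of the series in [13] without regularization. It also gives the best possible order of the truncation error at every level $j\ge1$, over the class of integrable rates. Geometric convergence occurs exactly when the service clock is an analytic function of the arrival clock.

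The method requires one common time factor for the arrival phases and one for the service phases, since this is what makes (13) hold. For analytic rates, Theorem 6 bounds the geometric ratio from above but does not identify its exact value.

## References

1. Asmussen, S., Thorisson, H.: A Markov chain approach to periodic queues. J. Appl. Probab. 24, 215–225 (1987)
2. Breuer, L.: The periodic BMAP/PH/c queue. Queueing Syst. 38, 67–76 (2001)
3. Fox, L., Henrici, P., Moler, C.: Approximations and bounds for eigenvalues of elliptic operators. SIAM J. Numer. Anal. 4, 89–102 (1967)
4. Gohberg, I.C., Krein, M.G.: Introduction to the Theory of Linear Nonselfadjoint Operators. American Mathematical Society (1969)
5. Harrison, J.M., Lemoine, A.J.: Limit theorems for periodic queues. J. Appl. Probab. 14, 566–576 (1977)
6. Hasofer, A.M.: On the single-server queue with non-homogeneous Poisson input and general service time. J. Appl. Probab. 1, 369–384 (1964)
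7. Latouche, G., Ramaswami, V.: Introduction to Matrix Analytic Methods in Stochastic Modeling. SIAM (1999)
8. Lemoine, A.J.: Waiting time and workload in queues with periodic Poisson input. J. Appl. Probab. 26, 390–397 (1989)
9. Margolius, B.H.: Transient and periodic solution to the time-inhomogeneous quasi-birth death process. Queueing Syst. 56 (2007)
10. Margolius, B.H.: The matrices R and G of matrix analytic methods and the time-inhomogeneous periodic quasi-birth-and-death process. Queueing Syst. 60 (2008)
11. Margolius, B.H.: Asymptotic estimates for queueing systems with time-varying periodic transition rates. In: Lattice Path Combinatorics and Applications. Springer (2019)
12. Margolius, B.H.: Eulerian polynomials and quasi-birth-death processes with time-varying-periodic rates. In: Stochastic Processes and Functional Analysis: New Perspectives. American Mathematical Society (2021)
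13. Margolius, B.H.: The periodic steady-state solution for queues with Erlang arrivals and service and time-varying periodic transition rates. Queueing Syst. 103 (2023); arXiv:2107.13244
14. Neuts, M.F.: Matrix-Geometric Solutions in Stochastic Models. Johns Hopkins University Press (1981)
15. Watson, G.N.: A Treatise on the Theory of Bessel Functions, 2nd edn. Cambridge University Press (1944)
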